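# Tight Welfare Guarantees for Blockchain Order Books with Selfish Miners

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a blockchain order book, traders post fees and miners execute the matches that pay the most. Liu and Duan proposed to control the resulting welfare loss through the block size. They stated a price of anarchy of at most $\rho$, the ratio of the largest to the smallest order size, at an equilibrium that they construct. We reduce $\rho$ to $1+\ln\rho$ in their market model, using a different block size, a reference price, and orders that expire after one block. Something beyond the block size is necessary: their fee profile need not be an equilibrium, and even for $\rho=1$ there are markets in which every equilibrium at every block size loses almost all welfare. Our mechanism attains $1+\ln\rho$ at a pure equilibrium. With a minimum order size added, it does so at every mixed equilibrium in which trade occurs. Without that addition, the best guarantee over all such equilibria is $\Theta(\sqrt\rho)$. These results hold for generic prices and a sufficiently small fee unit. The logarithmic guarantee extends, with an explicit additive error, to a designer who knows only the distributions of independent orders. When delay is costly, no mechanism that leaves pairing to the miners' random tie-breaking can guarantee less than $1+\ln\rho$.

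## I. Introduction

### A. Motivations

A blockchain-based order book (BBOB) delegates matching to miners. A miner's revenue depends on the fees attached to the orders and not on their surplus. He may therefore admit the wrong traders, or waste a large order on a small counterparty.

Liu and Duan [1] formalized this problem and proposed the adjustable block size (ABS) mechanism. It sets the capacity of a block to the number of trades at which demand meets supply. Their main results [1, Theorems 3 and 4] bound the ratio of optimal to equilibrium welfare by $\rho=\overline b/\underline b$, where order sizes lie in $[\underline b,\overline b]$. We know of no better bound for this model. Token orders can differ by many orders of magnitude, so a linear bound says little. Moreover, the bound is evaluated at one particular fee profile.

**Key Question 1:** *Can the block size alone guarantee a welfare ratio that depends only on $\rho$?*

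We show that it cannot. We then keep what ABS was designed to preserve: traders choose their fees, miners maximize revenue, and no rule prescribes who trades with whom.

**Key Question 2:** *What is the best guarantee under these requirements, and does a simple mechanism attain it?*

Besides [1], several lines of work are related. Capponi *et al.* [2] study how priority fees select traders in a decentralized exchange. Segal-Halevi *et al.* [3] and Bei *et al.* [4] approximate gains from trade when the mechanism itself determines the allocation. McAfee [5] and Hoppe *et al.* [6] compare random matching within coarse classes to assortative matching, and Damiano and Li [7] study sorting through entry prices.

We also borrow several ideas. Our price for incomplete information is the balanced price of Colini-Baldeschi *et al.* [8], applied to large orders. The logarithm comes from the classical comparison of a single posted price with total value [9]. Our pure equilibrium maximizes a potential, in the spirit of [10]. Our fee analysis adapts arguments for complete-information pay-as-bid auctions [11]–[13]. All results that we use are proved below.

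### B. Contributions

- *Block size alone is insufficient.* For unit-size orders, we construct markets in which every mixed equilibrium at every block size has an arbitrarily small share of the optimum. Thus Theorems 3 and 4 of [1] do not hold in general as statements about Nash equilibria (Theorem 1).

- *A logarithmic guarantee.* A block size, a reference price and one-block expiry give ratio $1+\ln\rho$ at a pure equilibrium. Adding a minimum order size gives this ratio at every equilibrium with trade (Theorem 2). Note that $1+\ln\rho<\rho$ for all $\rho>1$. At $\rho=10^4$ the ratio is below $10.3$.

- *Worst equilibria and incomplete information.* Without a minimum order size, the optimal guarantee over all equilibria with trade lies between $\sqrt\rho/2$ and $4\sqrt\rho$ (Theorem 3). For independent orders, knowing their distributions suffices for $1+\ln\rho$, up to an additive error of square-root order in the market size (Theorem 4).

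- *Optimality.* For a large delay cost, no mechanism that leaves pairing to random tie-breaking improves on $1+\ln\rho$, even with complete information (Theorem 5).

The table gives the optimal worst-case ratios under complete information, for generic prices and a small fee unit.

| Designer's controls | Best equilibrium | Worst equilibrium with trade |
|---|---|---|
| Block size, with or without expiry | $\infty$ | $\infty$ |
| Block size, expiry, reference price | $1+\ln\rho$ | $\Theta(\sqrt\rho)$ |
| These and a minimum order size | $1+\ln\rho$ | $1+\ln\rho$ |

If every bid exceeds every ask, the upper bounds in the second row need no reference price.

Section II gives the model. Section III answers Key Question 1, and Sections IV and V answer Key Question 2. Section VI concludes, and Section VII contains the proofs.

## II. System Model and Problem Formulation

We use the market model of [1].

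### A. Decision Models of Buyers, Sellers, and Miners

*1) Traders.* There are $K$ buyers and $N$ sellers. Buyer $k$ has unit utility $R_k\in[0,1]$ and size $b_k$. Seller $n$ has unit cost $C_n\in[0,1]$ and size $q_n$. We call $R_k$ and $C_n$ prices. Sizes lie in $[\underline b,\overline b]$ with $\underline b>0$. The surplus of a pair is
$$w_{kn}=\min\{b_k,q_n\}(R_k-C_n).$$
The pair is *compatible* if $R_k\ge C_n$. A set of orders is *fully compatible* if all its buyer–seller pairs are compatible. Each order trades at most once.

*2) Miners.* There are $T$ blocks, each holding at most $A$ pairs. Orders with zero fee are rejected. In each block, the miner executes a matching of compatible pending orders with maximum total fee. Ties are broken at random. We take this choice to be uniform, in agreement with the payoff formulas of [1].

### B. Game Formulation and PoA Definition

Traders know the market and simultaneously post fees in $\{0,\epsilon,2\epsilon,\dots\}$. Trades settle at the mid price. If $(k,n)$ trades in block $t$, each of the two receives $w_{kn}/2$, pays his fee, and bears a delay cost $(t-1)d$, where $d\ge0$. An unmatched trader receives zero.

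Social welfare $sw$ is expected total surplus minus delay costs, since fees are transfers. The optimum $sw^{\rm opt}$ is the maximum total surplus of a matching.

An *equilibrium* is a mixed Nash equilibrium of the fee game. The all-zero profile is always an equilibrium, also under ABS, so a guarantee must exclude it. We call an equilibrium *active* if trade occurs with positive probability.

A market is *generic* if:

- all prices are distinct;
- no two buyers have the same total $\sum_{n\in U}w_{kn}$ against a nonempty seller set $U$, and likewise for sellers.

For given sizes, this excludes finitely many hyperplanes of prices. "For small $\epsilon$" means for all $\epsilon$ below a positive threshold that depends on the market.

The *price of anarchy* (PoA) is the supremum of $sw^{\rm opt}/sw$ over generic markets with $sw^{\rm opt}>0$ and over $d$, at the worst active equilibrium as $\epsilon\to0$. The *price of stability* (PoS) uses the best one. Both ratios are infinite if there is no active equilibrium. The quantity called PoA in [1] is evaluated at a constructed profile, so a bound on it corresponds to a bound on the PoS.

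## III. Game Theoretic Analysis of Block Size Control

Sort buyers by decreasing utility and sellers by increasing cost. Let $A_{th}$ be the largest $i$ with $R_i\ge C_i$, or zero if there is none. ABS sets $A=A_{th}$, and its analysis has the first $A_{th}$ buyers and sellers trade in block 1. This outcome may be impossible to sustain.

**Example 1.** Take unit sizes, costs $(0,\,0.90,\,0.91)$ and utilities $(0.95,\,0.94,\,0.93,\,0.60)$. Then $A_{th}=3$. In the intended outcome, buyer 3 has a uniformly random partner and expects $(0.93-1.81/3)/2<0.17$. His equilibrium fee is therefore below $0.17$. Buyer 4 can displace him by posting $0.2$. Being compatible only with the cheapest seller, buyer 4 then earns $0.3-0.2>0$.

A lower utility can thus give a higher expected surplus, because it rules out poor partners. The proof of [1, Proposition 1] does not account for this. Repeating the effect at many scales defeats all block sizes at once.

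**Theorem 1 (Block size alone).** *Let $\underline b=\overline b=1$ and $d=1$, and let $L\ge6$ be an integer. There are a generic market and an $\epsilon_0>0$ such that, for all $A\ge1$, $T\ge1$ and $\epsilon\le\epsilon_0$, every equilibrium satisfies*
$$sw\le\frac{40}{L}\,sw^{\rm opt}.$$
*There are also fixed atomless price distributions for which an i.i.d. market, with $K/N$ tending to a suitable constant, has this property with probability tending to one.*

Removing this effect does not by itself improve on $\rho$.

**Example 2.** Take a fully compatible market with $K=N$. One buyer and one seller have size $\rho$, and all other orders have size 1. The large buyer has utility 1, and all other prices tend to zero. ABS includes everybody, and the large orders meet with probability $1/N$. Welfare tends to $1+(\rho-1)/N$, while the optimum tends to $\rho$.

*Theorem 1 answers Key Question 1 negatively. Example 2 shows that a better guarantee also requires taking order sizes into account.*

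## IV. Our Screened Block Size Mechanism

The *screened ABS mechanism* $\mathrm{SABS}(A,p)$ has three rules:

1. Block 1 holds at most $A$ pairs.
2. Only buyers with $R_k\ge p$ and sellers with $C_n\le p$ are admitted.
3. Orders expire after block 1. Equivalently, later blocks have size zero.

The variant $\mathrm{SABS}^+(A,p,\tau)$ also requires each order to have size at least $\tau$. Every added check concerns a single order. Fees, mid-price settlement and the miners' objective are unchanged, and the delay cost becomes irrelevant.

### A. Buyers' and Sellers' Fee Equilibria

In this subsection the market is generic, there is one block, and the admitted buyers $\mathcal K'$ and sellers $\mathcal N'$ are fully compatible. Let $a=\min\{A,|\mathcal K'|,|\mathcal N'|\}$ and assume $a\ge1$. A block with buyer set $S$ and seller set $U$, each of size $a$, is paired uniformly. Its expected welfare is
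$$W(S,U)=\frac1a\sum_{k\in S}\sum_{n\in U}w_{kn}.$$
Call $(S,U)$ *stable* if $S$ maximizes $W(\cdot,U)$ and $U$ maximizes $W(S,\cdot)$ among admitted sets of size $a$.

**Proposition 1 (Pure equilibria).** *For small $\epsilon$, every stable pair is the outcome of a pure equilibrium. In particular, some pure equilibrium has welfare $\max_{S,U}W(S,U)$.*

Given an equilibrium, let $\pi_k$ and $\sigma_n$ be the inclusion probabilities of buyer $k$ and seller $n$. Define the slot values
$$v_k=\frac1{2a}\sum_n\sigma_nw_{kn},\qquad v_n=\frac1{2a}\sum_k\pi_kw_{kn}. \tag{1}$$

**Proposition 2 (Mixed equilibria).** *For small $\epsilon$, every active equilibrium executes exactly $a$ pairs almost surely. Moreover, there is $\theta\ge0$ such that every admitted buyer satisfies*
$$\pi_k>0\ \Rightarrow\ v_k\ge\theta,\qquad (1-\pi_k)(v_k-\theta)\le(a+2)\epsilon. \tag{2}$$
*The same holds for sellers, with their own threshold.*

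Fee competition thus selects each side almost optimally given the other side. A large trader values a slot more when the other side contains large traders, so a scarce block can bring large orders together.

### B. Mechanism for Complete Information

For $z>0$, consider only the orders of size at least $z$, sorted as in Section III. Let $A_{th}(z)$ be the threshold of this submarket, and put
$$G(z)=\sum_{i\le A_{th}(z)}(R_i-C_i).$$
If the distinct order sizes are $z_1<\dots<z_m$, define
$$\Lambda=1+\sum_{j=2}^m\Big(1-\frac{z_{j-1}}{z_j}\Big)\le\min\{m,\ 1+\ln\rho\}. \tag{3}$$
The inequality uses $1-1/x\le\ln x$.

**Algorithm 1 (Complete information).**

1. Choose $\tau\in\{z_1,\dots,z_m\}$ maximizing $\tau G(\tau)$.
2. Set $A=A_{th}(\tau)$.
3. With indices taken in the submarket for $\tau$, choose $p\in[C_A,R_A]\cap(R_{A+1},C_{A+1})$. A missing $R_{A+1}$ is $-\infty$, and a missing $C_{A+1}$ is $+\infty$.

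The intersection is nonempty because $C_A\le R_A$, $R_{A+1}<C_{A+1}$, $R_{A+1}<R_A$ and $C_A<C_{A+1}$. After sorting, the algorithm takes $O(m(K+N))$ steps.

**Theorem 2 (Logarithmic guarantee).** *In a generic market with $sw^{\rm opt}>0$, choose $(A,p,\tau)$ by Algorithm 1. For small $\epsilon$:*

*(a) $\mathrm{SABS}(A,p)$ has a pure equilibrium with $sw\ge sw^{\rm opt}/\Lambda$. In a fully compatible market, the price check can be omitted.*

*(b) $\mathrm{SABS}^+(A,p,\tau)$ has an active equilibrium, and every active equilibrium has $sw\ge sw^{\rm opt}/\Lambda$.*

*Hence the PoS of SABS and the PoA of $\mathrm{SABS}^+$ are at most $1+\ln\rho$.*

For homogeneous sizes, $\Lambda=1$ and the optimum is attained. For two sizes, $\Lambda<2$ however far apart they are.

In part (a), other equilibria can be worse, because large traders on each side may stay out when the block is full of small ones. Enlarging the block limits this failure.

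**Theorem 3 (Worst equilibria without a minimum size).** *In a generic market with $sw^{\rm opt}>0$, let $\tau$ maximize $\sqrt\tau\,G(\tau)$ over the order sizes. Choose $p$ for this $\tau$ by steps 2–3 of Algorithm 1, and then use the block size*
$$A=\big\lceil\sqrt{\tau/\underline b}\,\big\rceil\,A_{th}(\tau).$$
*For small $\epsilon$, every active equilibrium of $\mathrm{SABS}(A,p)$ has $sw\ge sw^{\rm opt}/(4\sqrt\rho)$. In a fully compatible market, the price check can be omitted. Conversely, every rule for choosing $(A,p)$ from the market has PoA at least $\sqrt\rho/2$.*

### C. Mechanism for Incomplete Information

Now the designer knows only the distributions of the orders. As in [1], traders play the fee game of the realized market. We assume that orders are independent and that each price is atomless conditional on its order's size. The market is then generic almost surely. Orders need not be identically distributed, and an order's price may be correlated with its size. Put
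$$V(z,p)=\sum_{k:\,b_k\ge z}(R_k-p)^++\sum_{n:\,q_n\ge z}(p-C_n)^+,\qquad \Gamma(z)=\min_{p\in[0,1]}\mathbb E\,V(z,p).$$

**Algorithm 2 (Incomplete information).**

1. Choose $\tau\in[\underline b,\overline b]$ maximizing $\tau\Gamma(\tau)$.
2. Choose $p\in[0,1]$ with $\sum_k\mathbb P(R_k\ge p,\,b_k\ge\tau)=\sum_n\mathbb P(C_n\le p,\,q_n\ge\tau)$. Call the common value $\mu$.
3. Set $A=\lfloor\mu\rfloor+1$.

**Theorem 4 (Finite random markets).** *Under these assumptions, choose $(A,p,\tau)$ by Algorithm 2. In each realized market, let $sw$ be the lower limit, as $\epsilon\to0$, of the welfare at either the best pure equilibrium of SABS or the worst active equilibrium of $\mathrm{SABS}^+$. Set $sw=0$ if no pair is admitted. Then*
$$\mathbb E[sw]\ge\frac{\mathbb E[sw^{\rm opt}]}{1+\ln\rho}-2\overline b\Big(\sqrt{\min\{K,N\}}+1\Big).$$
*If each side is i.i.d. from a fixed distribution and $\mathbb P(R>C)>0$, then*
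$$\frac{\mathbb E[sw^{\rm opt}]}{\mathbb E[sw]}\le(1+\ln\rho)\Big(1+O\big(\min\{K,N\}^{-1/2}\big)\Big).$$

## V. Performance Limits

Call a mechanism *pairing-neutral* if, conditional on the orders in a block, their pairing is uniform among the compatible pairings. This holds whenever the miner's revenue and any added validity rules depend only on the set of included orders. The class contains ABS, SABS and $\mathrm{SABS}^+$. It allows complete information, randomization, arbitrary block size schedules, fee floors and admission lists.

**Theorem 5 (Optimality).** *Let $d\ge\overline b$ and $\delta\in(0,1)$. The following hold for all pairing-neutral mechanisms and all trader strategies.*

*(a) For any sizes $z_1<\dots<z_m$ in $[\underline b,\overline b]$, there is a generic, fully compatible market with these sizes in which $sw^{\rm opt}\ge(1-\delta)\Lambda\, sw$. Consequently, no such mechanism guarantees a ratio below $1+\ln\rho$.*

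*(b) There are i.i.d. markets with $K=N$ and sizes independent of prices in which, for large $N$,*
$$\mathbb E[sw^{\rm opt}]\ge(1-\delta)\,\frac{1+\ln\rho}{2}\,\mathbb E[sw].$$

*Theorems 2 and 5 answer Key Question 2: the optimal guarantee for pairing-neutral mechanisms is exactly $1+\ln\rho$. In large i.i.d. markets with sizes independent of prices, it can be improved by at most a factor of two.*

## VI. Conclusion

The block size alone cannot guarantee a welfare ratio that depends only on $\rho$. Combined with simple checks on individual orders, it reduces the dependence on $\rho$ from the linear bound stated in [1] to $1+\ln\rho$. Further worst-case improvement requires influencing the pairing inside a block.

Like [1], we treat prices and sizes as given, and strategic reporting remains open. Theorems 1 and 5 use a substantial delay cost. Whether patient traders can be sorted more efficiently across several blocks is also open.

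## VII. Model Analysis

### A. Analysis of Block Size Control

We begin with a deviation lemma for unit sizes and $d=1$. Fix an equilibrium. Let $\Phi$ be the total fee in block 1, which is a function of the fee profile. Let $\ell$ be the number of pairs executed in later blocks.

Let $\varphi$ be a positive multiple of $\epsilon$. A trader *misses* $\varphi$ if he is outside block 1, but belongs to some matching of at most $A$ compatible pairs whose other members have positive fees totalling more than $\Phi-\varphi$.

**Lemma 1.** *If a trader receives at least $\gamma$ before fees and delay from every compatible match, then*
$$\gamma\,\mathbb P(\text{he misses }\varphi)\le\varphi+2\,\mathbb P(\Phi\ge A\varphi)+2\,\mathbb E[\ell]/A.$$

*Proof.* Let trader $i$ replace his fee $f_i$ by $\max\{f_i,\varphi\}$. If $f_i\ge\varphi$, nothing changes, and he cannot miss $\varphi$ because block 1 maximizes fees. So fix a profile $f$ with $f_i<\varphi$.

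Conditional on containing $i$, block 1 is uniform among the feasible matchings that contain $i$ and maximize the other members' fees. Hence his conditional gross payoff $v\ge\gamma$ does not depend on his own fee. If there is no such matching, he never trades and never misses.

Raising his fee cannot lower his probability of entering block 1. If a miss is possible at $f$, the deviation makes entry certain. The probability therefore rises by at least $\mathbb P(\text{miss}\mid f)$. Before the deviation, a late trade has negative payoff, since $d=1$. His gain at $f$ is thus at least
$$\gamma\,\mathbb P(\text{miss}\mid f)-\varphi-\mathbb E[\text{delay after deviating}\mid f].$$

Suppose that after deviating he trades in block $t\ge2$. He and his partner were available in every earlier block. Each earlier block is therefore full, and each of its pairs pays at least $\varphi$. The first of these blocks is also feasible under $f$, so $\Phi(f)\ge A\varphi$. Together, these blocks form a matching of $(t-1)A$ pairs whose fees under $f$ are positive.

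Under $f$, either all $T$ blocks are full, or the executed pairs form a maximal matching of the positive-fee orders. A maximal matching has at least half as many pairs as any matching. In both cases $A+\ell\ge(t-1)A/2$, for every realization of tie-breaking under $f$.

His expected delay is therefore at most $\mathbf 1(\Phi(f)\ge A\varphi)\,(2+2\,\mathbb E[\ell\mid f]/A)$. Averaging over $f$ proves the lemma, since the deviation is not profitable. ∎

**Proof of Theorem 1.**

*The market.* Let $n_1=L^4$, $n_{i+1}=n_i^5$ and $y_i=1/n_i$. Fix $s\ge1$, and take any market consisting of the following classes.

- For $1\le i\le L$, seller class $i$ has between $sn_i$ and $2sn_i$ members, with costs in $1-y_i+[0,\,y_i/L]$.
- For $1\le i\le L+1$, buyer class $i$ has at least $8sn_i$ members, with utilities in $1-y_i+[2y_i/L,\,3y_i/L]$.

A class-$j$ buyer is compatible with a class-$i$ seller exactly when $j\ge i$. Their surplus is in $[y_i/L,3y_i/L]$ if $j=i$, and in $[y_i/2,y_i]$ if $j>i$. So every class-$i$ trader satisfies Lemma 1 with $\gamma=y_i/(2L)$.

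Each seller class contributes at most $2s$ to any matching. Matching seller class $i$ into buyer class $i+1$ yields at least $s/2$. Hence
$$sL/2\le sw^{\rm opt}\le2sL.$$

Let $W_1$ be the surplus of block 1. Each late pair adds at most $-1$ to welfare. Equilibrium payoffs are nonnegative, since a trader can post zero. Therefore $0\le\mathbb E\Phi\le sw\le\mathbb EW_1-\mathbb E\ell$. In particular, $\mathbb E\Phi$ and $\mathbb E\ell$ are at most $2sL$.

*A likely event.* Set $\epsilon_0=n_L^{-2}/2$. For $i\le L$, choose a multiple $\varphi_i$ of $\epsilon$ in $[n_i^{-2}/2,\,n_i^{-2}]$. Let $h$ be the least positive integer with $A<sn_h$.

If $i\le\min\{L,h-2\}$, then $A\ge sn_i^5$, and Markov's inequality gives
$$2\,\mathbb P(\Phi\ge A\varphi_i)+\frac{2\,\mathbb E\ell}{A}\le\frac{8sL}{A\varphi_i}\le\frac{16L}{n_i^3}\le\frac1{n_i^2}.$$
By Lemma 1, each class-$i$ trader misses $\varphi_i$ with probability at most $4L/n_i$.

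Let $E$ be the event that $\Phi\le sL^2$ and that, for every such $i$, fewer than half of the class-$i$ buyers and fewer than half of the class-$i$ sellers miss $\varphi_i$. Markov's inequality and a union bound give
$$\mathbb P(E^c)\le\frac2L+\sum_i\frac{16L}{n_i}\le\frac2L+\frac{32}{L^3}\le\frac3L.$$

*Block 1 on $E$.* Call class $j$ *busy* if at least $sn_j/L$ of its sellers are in block 1. A busy class has a *cheap pair*: a pair containing one of its sellers, with total fee at most $L^3/n_j$. This is less than $\varphi_i$ for every $i<j$. Let $J$ be the largest busy class, or zero if there is none. Fix $i<J$ with $i\le h-3$.

First, class $i+1$ is busy. Otherwise $i+1<J$, and at least half of its sellers are outside block 1. Each of them could replace the seller in a cheap pair of class $J$. Each therefore misses $\varphi_{i+1}$, contrary to $E$.

Second, every class-$i$ seller in block 1 is matched to a class-$i$ buyer. Suppose instead that such a seller $n$ is matched to a buyer $k$ of higher class. Let $(k',n')$ be a cheap pair of class $i+1$. For any class-$i$ buyer $k''$ outside the block, replace
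$$(k,n),\ (k',n')\qquad\text{by}\qquad(k'',n),\ (k,n').$$
The new matching is compatible and loses only the fee of $k'$, so $k''$ misses $\varphi_i$. At most $4sn_i$ sellers are compatible with class-$i$ buyers, so at least half of these buyers are outside. This contradicts $E$.

*Welfare.* On $E$, we bound $W_1$ by seller class.

- Classes $i\ge h$ contribute at most $Ay_h<s$ in total.
- Classes $h-2$, $h-1$ and $J$ contribute at most $6s$ in total.
- Classes $i>J$ are not busy and contribute at most $s/L$ each.
- Every remaining class trades only within its class and contributes at most $6s/L$.

Thus $W_1\le14s$ on $E$, and
$$sw\le14s+\frac3L\cdot2sL=20s\le\frac{40}{L}\,sw^{\rm opt}.$$
Prices can be chosen generically within the stated intervals.

*The i.i.d. version.* On each side, draw class $i$ with probability proportional to $n_i$, and draw the price uniformly in its interval. Set $s=2N/(3\sum_{i\le L}n_i)$ and $K=\lceil9s\sum_{i\le L+1}n_i\rceil$. The expected class sizes are $\frac32sn_i$ for sellers and at least $9sn_i$ for buyers. By the law of large numbers, the required counts hold with probability tending to one. ∎

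### B. Fee Equilibrium Analysis

With one block and fully compatible orders, the miner executes as many pairs as the capacity and the numbers of positive fees permit. He takes the highest fees on each side. Ties on the two sides are resolved independently, and the pairing is uniform.

**Proof of Proposition 1.** Let $(S,U)$ be stable, and define (1) using the indicators of $S$ and $U$. By stability and genericity, buyers in $S$ have positive values that strictly exceed those of the other admitted buyers. The same holds for sellers. Take $2\epsilon$ below all these values and gaps.

Let $\lambda$ be the largest value of an admitted buyer outside $S$, rounded down to a multiple of $\epsilon$. Put $\lambda=0$ if there is no such buyer. Buyers in $S$ post $\lambda+\epsilon$, the best outsider posts $\lambda$, and all others post zero. Sellers act symmetrically. The miner then selects $(S,U)$.

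If a buyer deviates to any positive fee, the seller set remains $U$, so his gross payoff on inclusion is $v_k$. An outsider needs a fee of at least $\lambda+\epsilon>v_k$ to enter, and cannot gain.

An insider has $v_k-\lambda\ge2\epsilon$. A higher fee is wasteful, and a fee that is zero or below $\lambda$ earns zero. Posting $\lambda>0$ earns $(v_k-\lambda)/2\le v_k-\lambda-\epsilon$. So he cannot gain either. The same argument applies to sellers. Finally, a maximizer of $W$ is stable. ∎

**Proof of Proposition 2.** Take $\epsilon$ so small that $w_{kn}>2\epsilon$ for all admitted pairs.

*The number of trades.* Let $P_b$ and $P_s$ count the admitted buyers and sellers with positive fees. Let $x$ and $y$ count those whose fees are positive with probability one.

Suppose $\mathbb P(P_s<a)>0$. Then $y<a$, so some admitted seller $n$ posts zero with positive probability. His equilibrium payoff is zero. Posting $\epsilon$ is profitable whenever he is included, so it must never get him included.

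By independence, with positive probability exactly $y$ other sellers post positive fees. If also $P_b\ge y+1$, seller $n$ would be included. Hence $P_b\le y<a$ almost surely. The symmetric argument now gives $P_s\le x$. Thus
$$x\le P_b\le y\le P_s\le x.$$
Exactly $y$ fixed traders on each side participate. Each is included at any positive fee, so each posts $\epsilon$. Since the equilibrium is active, $y\ge1$. Seller $n$ can then post $\epsilon$, tie, and enter with positive probability, a contradiction.

The case $\mathbb P(P_b<a)>0$ is symmetric. So exactly $a$ pairs trade.

*The threshold.* A buyer's deviation to a positive fee $f$ leaves the number of trades and the distribution of the seller set unchanged. His payoff is $v_k-f$ times his winning probability.

Let $\underline f_k$ be the least fee in the support of admitted buyer $k$, and let $\theta$ be the $a$-th largest of these fees. Then $\theta>0$, and a fee below $\theta$ in a buyer's support never wins. A fee of at least $\theta$ wins with positive probability, because at most $a-1$ of the least fees exceed $\theta$. Hence every fee in the support of $k$ is either below $\theta$ or at most $v_k$. This proves the first part of (2).

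Call $k$ *strong* if $v_k>\theta+(a+1)\epsilon$. A strong buyer earns a positive payoff by posting $\theta+\epsilon$, so $\underline f_k\ge\theta$. We claim that at most $a$ buyers are strong.

Otherwise, some strong buyer $k$ has $\underline f_k=\theta$, and at least $a$ others always post at least $\theta$. Let $B$ be the event that at most $a-1$ others post more than $\theta$. It has positive probability. The fee $\theta$ wins only on $B$, and then with conditional probability at most $a/(a+1)$. The fee $\theta+\epsilon$ always wins on $B$. Since $\theta$ is a best response,
$$v_k-\theta-\epsilon\le\frac a{a+1}(v_k-\theta).$$
This gives $v_k-\theta\le(a+1)\epsilon$, a contradiction.

Buyers who are not strong post at most $\theta+(a+1)\epsilon$. A strong buyer can therefore win surely with $\theta+(a+2)\epsilon$. His equilibrium payoff is at most $\pi_k(v_k-\theta)$, so
$$v_k-\theta-(a+2)\epsilon\le\pi_k(v_k-\theta).$$
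This is the second part of (2). For the other buyers it is immediate. Sellers are symmetric. ∎

### C. Mechanism Analysis for Complete Information

**Lemma 2.** *Every market satisfies $sw^{\rm opt}\le\int_0^{\overline b}G(z)\,dz$. Also, $G(z)\le V(z,p)$ for all $z$ and $p$.*

*Proof.* In the submarket for $z$, a matching with $j$ pairs has total price gap at most $\sum_{i\le j}(R_i-C_i)\le G(z)$. The surplus of any matching $\mathcal M$ equals
$$\int_0^{\overline b}\ \sum_{(k,n)\in\mathcal M:\ b_k,q_n\ge z}(R_k-C_n)\,dz,$$
which proves the first claim. The second follows from $R-C\le(R-p)^++(p-C)^+$. ∎

**Proof of Theorem 2.** Put $z_0=0$. By Lemma 2 and the choice of $\tau$,
$$sw^{\rm opt}\le\sum_{j=1}^m\frac{z_j-z_{j-1}}{z_j}\,z_jG(z_j)\le\Lambda\,\tau G(\tau).$$
Among orders of size at least $\tau$, the price $p$ admits exactly the first $A$ buyers $S^*$ and the first $A$ sellers $U^*$. Every pairing of these sets has surplus at least $\tau G(\tau)$.

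In (a), the admitted orders are fully compatible and contain $S^*$ and $U^*$. This remains true without the price check in a fully compatible market. Hence $a=A$, and Proposition 1 gives an equilibrium with welfare at least $W(S^*,U^*)\ge\tau G(\tau)$.

In (b), the admitted sets are exactly $S^*$ and $U^*$. An active equilibrium exists by Proposition 1. By Proposition 2, every active equilibrium executes all admitted orders. ∎

**Proof of Theorem 3.** Rescale so that $\underline b=1$.

*Upper bound.* By Lemma 2 and the choice of $\tau$,
$$sw^{\rm opt}\le G(1)+\int_1^\rho G(z)\,dz\le(2\sqrt\rho-1)\sqrt\tau\,G(\tau). \tag{4}$$
Write $\nu=A_{th}(\tau)$ and $r=\lceil\sqrt\tau\rceil$. Then $A=r\nu$ and $\nu\le a\le A$. Let $S^*$ and $U^*$ be the first $\nu$ buyers and sellers of size at least $\tau$.

Put $x_k=R_k-p$ and $y_n=p-C_n$, which are nonnegative for admitted orders. If the price check is omitted, use here any $p$ separating all costs from all utilities. In both cases,
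$$G(\tau)=\sum_{k\in S^*}x_k+\sum_{n\in U^*}y_n.$$

Take any sequence of active equilibria with $\epsilon\to0$. Pass to a subsequence along which $\pi$, $\sigma$ and both thresholds converge. In the limit, (2) says that $v_k\ge\theta$ if $\pi_k>0$, and $v_k\le\theta$ if $\pi_k<1$. Since $\sum_k\pi_k=a$, the limiting welfare is
$$W=2\sum_{k\in\mathcal K'}\pi_kv_k=2a\theta+2\sum_{k\in\mathcal K'}(v_k-\theta)^+.$$
Consequently,
$$W\ge2\sum_{k\in S^*}v_k,\qquad\text{and}\qquad W\ge2av_k\ \text{ for admitted }k\text{ with }\pi_k<1. \tag{5}$$
The analogous statements hold for sellers.

Suppose first that $\sigma_n=1$ for all $n\in U^*$. Then (5) gives
$$W\ge\frac1a\sum_{k\in S^*}\sum_{n\in U^*}w_{kn}\ge\frac{\tau\nu\,G(\tau)}a\ge\frac{\tau\, G(\tau)}r\ge\frac{\sqrt\tau\,G(\tau)}2.$$
The same bound follows if $\pi_k=1$ for all $k\in S^*$.

Otherwise, both sides have more than $a$ admitted orders, so $a=A$. Among buyers in $S^*$ with $\pi_k<1$, choose $k$ with the largest $x_k$. We have $w_{kn}\ge x_k$ for every admitted $n$, and $w_{kn}\ge x_k+\tau y_n$ for $n\in U^*$. By (5),
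$$W\ge\sum_n\sigma_nw_{kn}\ge Ax_k+\tau\sum_{n\in U^*}\sigma_ny_n\ge r\sum_{i\in S^*}(1-\pi_i)x_i+\tau\sum_{n\in U^*}\sigma_ny_n.$$
Symmetrically,
$$W\ge r\sum_{n\in U^*}(1-\sigma_n)y_n+\tau\sum_{i\in S^*}\pi_ix_i.$$
Adding gives $2W\ge\min\{r,\tau\}\,G(\tau)\ge\sqrt\tau\,G(\tau)$.

By (4), every subsequential limit of welfare is at least $sw^{\rm opt}/(4\sqrt\rho-2)$. The bound with $4\sqrt\rho$ therefore holds for all active equilibria when $\epsilon$ is small.

*Lower bound.* Take $M=\lceil\sqrt\rho\rceil$ orders on each side, one of size $\rho$ and the rest of size 1. Choose generic utilities in $[1-\eta,1]$ and costs in $[0,\eta]$, with $\eta$ small. Give the large buyer the lowest utility and the large seller the highest cost. Then $sw^{\rm opt}\ge(1-2\eta)\rho$.

If $p$ excludes a large order, welfare is at most $M\le2\sqrt\rho$. Otherwise $p$ admits everybody.

- If $A<M$, the best $A$ small orders on each side form a stable pair. Proposition 1 gives an active equilibrium with welfare at most $M$.
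- If $A\ge M$, every active equilibrium includes everybody. Its welfare is at most $M+(\rho-1)/M\le2\sqrt\rho$.

Letting $\eta\to0$ proves the claim. ∎

### D. Mechanism Analysis for Incomplete Information

**Proof of Theorem 4.**

*The parameters exist.* For fixed $p$, the function $\mathbb EV(z,p)$ is nonincreasing and left-continuous in $z$, and hence upper semicontinuous. So is its infimum $\Gamma$. Thus $z\Gamma(z)$ attains its maximum on $[\underline b,\overline b]$.

The function $\mathbb EV(\tau,p)$ is convex in $p$, with continuous derivative
$$\sum_n\mathbb P(C_n\le p,\,q_n\ge\tau)-\sum_k\mathbb P(R_k\ge p,\,b_k\ge\tau).$$
This derivative is nonpositive at 0 and nonnegative at 1. So the price in step 2 exists and satisfies $\mathbb EV(\tau,p)=\Gamma(\tau)$.

*The optimum.* Since $\Gamma$ is constant on $(0,\underline b]$, Lemma 2 gives
$$\mathbb E[sw^{\rm opt}]\le\underline b\,\Gamma(\underline b)+\int_{\underline b}^{\overline b}\Gamma(z)\,dz\le(1+\ln\rho)\,\tau\Gamma(\tau). \tag{6}$$

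*Equilibrium welfare.* Fix a generic realization. Call an order a *target* if it passes the price check and has size at least $\tau$. Let $X$ and $Y$ count the target buyers and sellers. Under either mechanism, $\min\{A,X,Y\}\le a\le A$.

Consider a block of $a$ admitted pairs containing $\min\{a,X\}$ target buyers and $\min\{a,Y\}$ target sellers. In any pairing, the number $e$ of pairs consisting of two targets satisfies
$$\begin{aligned}e&\ge\min\{a,X\}+\min\{a,Y\}-a=\min\{a,X,Y,X+Y-a\}\\&\ge\min\{A,X,Y,X+Y-A\}=\min\{A,X\}+\min\{A,Y\}-A.\end{aligned}$$
Hence $X+Y-2e\le|X-A|+|Y-A|$.

Each target contributes at most 1 to $V(\tau,p)$. A pair of targets has surplus at least $\tau$ times the sum of their contributions, and every other pair has nonnegative surplus. The block's surplus is therefore at least
$$\tau\big(V(\tau,p)-|X-A|-|Y-A|\big). \tag{7}$$
This also holds for the empty block when $a=0$.

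Under SABS, such a block exists, so Proposition 1 gives a pure equilibrium with welfare at least (7). Under $\mathrm{SABS}^+$, all admitted orders are targets, so every active equilibrium produces such a block by Proposition 2.

Both $X$ and $Y$ are sums of independent indicators with mean $\mu\le\min\{K,N\}$. Thus $\mathbb E|X-A|$ and $\mathbb E|Y-A|$ are at most $\sqrt\mu+1$. Taking expectations in (7) and using (6) proves the first claim.

In the i.i.d. case, fix $\min\{K,N\}$ disjoint pairs in advance and keep the compatible ones. This shows that $\mathbb E[sw^{\rm opt}]\ge\min\{K,N\}\,\underline b\,\mathbb E(R-C)^+$, and the second claim follows. ∎

### E. Analysis of the Performance Limits

**Proof of Theorem 5.** Since $d\ge\overline b$, late pairs reduce welfare. In a fully compatible market, it therefore suffices to bound $W(S,U)$ for all sets of a common size $a\ge1$.

*(a)* Let $M\ge2$ be an integer. With $1/z_{m+1}=0$, put
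$$n_j=M^{2(m-j)},\qquad g_j=z_1\Big(\frac1{z_j}-\frac1{z_{j+1}}\Big).$$
Then $\sum_{i\ge j}g_i=z_1/z_j\le1$. Class $j$ has $n_j$ buyers and $n_j$ sellers, all of size $z_j$. Its sellers have cost zero, and its buyers have utility $g_j/n_j$. Matching within classes gives
$$sw^{\rm opt}\ge\sum_jz_jg_j=z_1\Lambda.$$

Fix $(S,U)$, and let $j$ be the least index with $a\ge n_j/M$. It exists because $n_m=1$. For $i<j$, the set $S$ contains less than a $1/M$ fraction of buyer class $i$. These classes contribute at most $z_m/M$ in total.

At most $2n_j/M^2\le2a/M$ sellers have size above $z_j$. Each included buyer therefore trades at most $z_j+2z_m/M$ units in expectation. The utilities in classes $i\ge j$ sum to $z_1/z_j$. Hence
$$W(S,U)\le\frac{z_m}M+\frac{z_1}{z_j}\Big(z_j+\frac{2z_m}M\Big)\le z_1+\frac{3z_m}M.$$

Take $M$ large, and perturb the prices slightly to make the market generic. Full compatibility is preserved, and both $sw^{\rm opt}$ and $\max W$ are continuous in the prices. This proves the inequality.

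For geometrically spaced sizes from $\underline b$ to $\overline b$,
$$\Lambda=1+(m-1)\big(1-\rho^{-1/(m-1)}\big),$$
which tends to $1+\ln\rho$ as $m\to\infty$.

*(b)* Rescale so that $\underline b=1$, and fix a small $\eta>0$. Draw utilities uniformly from $[1-\eta,1]$ and costs uniformly from $[0,\eta]$. Independently, draw sizes in $[1,\rho]$ with $\mathbb P(\text{size}\ge z)=\min\{1,1/z\}$ for $0<z\le\rho$.

By the Glivenko–Cantelli theorem, the following event has probability tending to one: for all $z\in(0,\rho]$, the number of orders of size at least $z$ on each side lies within a factor $1\pm\eta$ of $N\min\{1,1/z\}$. On this event, matching the two sides in order of size gives
$$sw^{\rm opt}\ge(1-2\eta)(1-\eta)N(1+\ln\rho).$$
On the same event, every block satisfies
$$W(S,U)\le\frac1a\int_0^\infty\min\Big\{a,\frac{(1+\eta)N}z\Big\}^2dz=2(1+\eta)N.$$
Welfare never exceeds $\rho N$, so the complementary event contributes $o(N)$ in expectation. Taking $\eta$ small completes the proof. ∎
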